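# A Direct Proof of the Robustness of Inverse Conditional Probability Weighting with Clustered Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse conditional probability weighting (ICPW) estimator of He (2018) is unbiased however an unmeasured cluster-level confounder is related to the covariates and the potential outcomes. The usual justification first carries ignorability over to a law conditioned on a sufficient statistic, and then applies a weighting argument under that law. We show that the first stage can be omitted. Under the original law, unbiasedness is a single cancellation, which needs no lemma on conditional independence and no property of sufficient statistics. The same calculation gives the exact bias when positivity fails. We also treat estimated weights, for which the asymptotic variance stated by He (2018) needs a correction.

## 1 Introduction

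Patients in one hospital, or pupils in one school, share circumstances that are seldom fully recorded. If these circumstances influence both treatment and outcome, the propensity score (Rosenbaum and Rubin, 1983) involves an unobserved variable, and the weights of Horvitz and Thompson (1952) cannot be computed. Li et al. (2013) studied fixed and random effect models for this variable. With small clusters, fixed effects meet the incidental parameter problem (Neyman and Scott, 1948), while the usual random effects are taken to be independent of the covariates. Yang (2017) proposed calibrated weights, and Ben-Michael et al. (2026) give a recent review.

Another approach conditions on a statistic that is sufficient for the unknown part of the assignment model. The idea goes back to Rosenbaum (1984, 1987). Conditional inclusion probabilities are also used in survey sampling (Tillé, 1998; An et al., 2026, Appendix D.3). Skinner and D'Arrigo (2011) built conditional logistic weights for clustered nonresponse and clustered treatment assignment. He (2018) formulated the ICPW estimator for a general sufficient statistic. The main theorem of that paper, its Theorem 3, says that the estimator is unbiased whatever the dependence of the cluster-level confounder on the covariates and the potential outcomes.

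The proof of He (2018) works conditionally on the sufficient statistic. This statistic is a function of the treatments, so one must first show that the causal assumptions survive the conditioning. That is the purpose of two preliminary theorems there, and of an appeal to Lemma 4.2 of Dawid (1979). Arkhangelsky and Imbens (2018, Theorem 1; 2019, Proposition 2) likewise establish ignorability given a sufficient statistic, in related models.

Our proof does not condition on the statistic. It lists the possible values of the weight, multiplies each by its probability, and adds. The estimator and the robustness property belong to the authors above, and the cancellation is that of Horvitz and Thompson, made once for each value of the statistic. Our contribution is to show that this cancellation is the entire proof.

Section 2 gives the notation and assumptions. Section 3 states the robustness theorem and its extension without positivity. Section 4 concerns estimated weights, and Section 5 is a discussion. The proofs follow the references, in the Supplementary Materials.

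## 2 Basic Setup

### 2.1 Clustered Data and Estimand

There are $m$ clusters, of fixed sizes $n_1,\dots,n_m$, and $n=\sum_i n_i$. Unit $j$ of cluster $i$ has treatment $A_{ij}$, observed outcome $Y_{ij}$, and potential outcomes $Y_{ij}(a)$, where $a$ ranges over a finite or countable set of levels. Cluster $i$ has treatment vector $\boldsymbol A_i=(A_{i1},\dots,A_{in_i})$, covariates $\boldsymbol X_i$, and an unmeasured confounder $\boldsymbol U_i$.

Fix a level $a$ with $E|Y_{ij}(a)|<\infty$ for all $i,j$. The estimand, written $E\{Y(a)\}$ by He (2018), is

$$
\mu(a)=\frac1n\sum_{i=1}^m\sum_{j=1}^{n_i}E\{Y_{ij}(a)\}.
$$

For a binary treatment, the average causal effect is $\tau=\mu(1)-\mu(0)$.

### 2.2 Assignment Probabilities and Assumptions

Let $T_i=T_i(\boldsymbol A_i)$ be any function of the treatment vector. For each of its countably many values $t$, put

$$
r_i(t)=P(T_i=t\mid \boldsymbol X_i,\boldsymbol U_i),\qquad
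q_{ij}(t)=P(A_{ij}=a,\ T_i=t\mid \boldsymbol X_i,\boldsymbol U_i).
$$

Each assumption below is made for all $i$ and $j$.

**Assumption 1 (Consistency).** *If $A_{ij}=a$, then $Y_{ij}=Y_{ij}(a)$.*

**Assumption 2 (Ignorability).** *$Y_{ij}(a)$ and $\boldsymbol A_i$ are independent given $(\boldsymbol X_i,\boldsymbol U_i)$.*

**Assumption 3 (Positivity).** *Almost surely, $q_{ij}(t)>0$ for every $t$ with $r_i(t)>0$.*

Assumptions 1 and 2 are contained in Assumptions 2 and 4 of He (2018). Assumption 3 says exactly that the denominators of the ICPW estimator, defined below, are almost surely nonzero. For a binary treatment it is immediate from Assumptions 3 and 5 of that paper. The former gives every admissible treatment vector positive probability, and the latter supplies an admissible vector with $T_i=t$ and $j$th entry $a$. Remark 3 discusses more than two levels. Countability is no restriction, since He (2018) requires every level to have positive probability.

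## 3 Main Results

### 3.1 The ICPW Estimator

As in equation (5) of He (2018), the conditional probability is the ratio

$$
\pi_{ij}=\frac{q_{ij}(T_i)}{r_i(T_i)},
$$

where $r_i(T_i)>0$ almost surely. The weights and the estimator are

$$
W_{ij}=\frac{\mathcal I(A_{ij}=a)}{\pi_{ij}},\qquad
Y_{ICPW}(a)=\frac1n\sum_{i=1}^m\sum_{j=1}^{n_i}W_{ij}Y_{ij}. \tag{1}
$$

When Assumption 3 is not imposed, we set $W_{ij}=0$ if $\pi_{ij}=0$. For a binary treatment, $\tau_{ICPW}=Y_{ICPW}(1)-Y_{ICPW}(0)$.

If $T_i$ is sufficient for $\boldsymbol U_i$, then by definition $q_{ij}(t)/r_i(t)$ is free of $\boldsymbol U_i$. In that case $\pi_{ij}$ is the quantity denoted by $P(A_{ij}=a\mid\boldsymbol X_i,T_i;\boldsymbol\beta)$ in He (2018).

For example, suppose the treatments are binary and conditionally independent, with log odds $\boldsymbol X_{ij}^T\boldsymbol\beta+U_i$. Take $T_i=\sum_jA_{ij}$. All factors involving $U_i$ cancel, leaving

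$$
\pi_{ij}=\frac{\sum_{\boldsymbol z:\,\sum_l z_l=T_i,\ z_j=a}\exp\big(\sum_l z_l\boldsymbol X_{il}^T\boldsymbol\beta\big)}
{\sum_{\boldsymbol z:\,\sum_l z_l=T_i}\exp\big(\sum_l z_l\boldsymbol X_{il}^T\boldsymbol\beta\big)},
\qquad \boldsymbol z\in\{0,1\}^{n_i}. \tag{2}
$$

### 3.2 Robustness

The following result contains Theorem 3 of He (2018). As there, the weights use the true assignment model.

**Theorem 1.** *Under Assumptions 1–3, for every joint distribution of the covariates, confounders and potential outcomes, $W_{ij}Y_{ij}$ is integrable and*

$$
E\{W_{ij}Y_{ij}\mid \boldsymbol X_i,\boldsymbol U_i,Y_{ij}(a)\}=Y_{ij}(a).
$$

*Hence $E\{Y_{ICPW}(a)\}=\mu(a)$. If the assumptions hold for both levels of a binary treatment, then $E(\tau_{ICPW})=\tau$.*

Section A of the Supplementary Materials contains the proof.

*Remark 1.* The weight takes the value $r_i(t)/q_{ij}(t)$ on an event of probability $q_{ij}(t)$, so its mean is $\sum_t r_i(t)=1$. Ignorability allows the potential outcome to be held fixed during this calculation.

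By comparison, the argument that conditions on $T_i$ has three steps, even when positivity is granted:

1. Prove that ignorability persists when $T_i$ joins the conditioning variables.
2. Use sufficiency to match the resulting treatment probability with the denominator of the weight.
3. Apply the Horvitz–Thompson identity given $T_i$, and average over $T_i$.

The proof of Theorem 1 has no counterpart of the first two steps, and the third becomes one sum. It applies to any statistic $T_i$, with sufficiency serving only to make the weights computable. It also needs no independence between clusters, no conditional independence of treatments within a cluster, and no compactness of the range of $\boldsymbol U_i$.

### 3.3 Robustness without Positivity

Keeping only some terms of the same sum shows what happens when positivity fails or clusters are discarded.

**Theorem 2.** *Under Assumptions 1 and 2, for every set $S$ of values of $T_i$,*

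$$
E\{\mathcal I(T_i\in S)\,W_{ij}Y_{ij}\}=E\{\mathcal I(T_i\in S,\ \pi_{ij}>0)\,Y_{ij}(a)\}.
$$

*In particular,*

$$
E\{Y_{ICPW}(a)\}-\mu(a)=-\frac1n\sum_{i=1}^m\sum_{j=1}^{n_i}E\{\mathcal I(\pi_{ij}=0)\,Y_{ij}(a)\}, \tag{3}
$$

*and Assumption 3 is necessary for unbiasedness under all outcome distributions.*

Section B of the Supplementary Materials contains the proof.

*Remark 2.* For a binary treatment, He (2018) excludes clusters in which all units have the same treatment. If the population has no such clusters, Theorem 1 applies directly. If they occur in the logistic model and are discarded, take $S=\{1,\dots,n_i-1\}$ with $n_i\ge2$. By (2), $\pi_{ij}>0$ when $T_i\in S$, so Theorem 2 gives

$$
E(W_{ij}Y_{ij}\mid T_i\in S)=E\{Y_{ij}(a)\mid T_i\in S\}.
$$

Both readings of the exclusion are thus covered. Under the second, the estimand refers to the retained clusters. Arkhangelsky and Imbens (2018) and Ben-Michael et al. (2026) also stress this change of target.

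*Remark 3.* Assumption 5 of He (2018) asks only that two levels be possible for each unit at each value of $T_i$. With more than two levels, the level $a$ being estimated must be among the possible ones. The original proof uses this implicitly when it divides by $\pi_{ij}$, and it cannot be dropped.

To see this, take clusters of size one. Give the levels $0,1,2,3$ the probabilities $e/2$, $e/2$, $(1-e)/2$, $(1-e)/2$, where $e=e(\boldsymbol X_i,\boldsymbol U_i)\in(0,1)$. The statistic $T_i=\mathcal I(A_{i1}\ge2)$ is sufficient, and each of its values permits two levels. Yet for $a=0$ and $Y_{i1}(0)=1$, we get $E(W_{i1}Y_{i1})=E(e)<1$.

## 4 Asymptotic Properties

Theorems 1 and 2 do not depend on this section. Suppose now that $T_i$ is sufficient and that the weights $W_{ij}(\boldsymbol\beta)$ depend on a parameter with true value $\boldsymbol\beta_0$. Substituting an estimate $\hat{\boldsymbol\beta}$ in (1) gives $\hat Y_{ICPW}(a)$ and $\hat\tau_{ICPW}$. Limits are taken as $m\to\infty$.

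### 4.1 A Counterexample to the Original Variance Formula

Theorems 6 and 7 of He (2018) assert a standard normal limit when $\sqrt n$ times the estimation error is divided by $\{E(H^TB_1H)\}^{1/2}$. Here $B_1$ is the limiting variance of $\sqrt n(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)$, and $-H$ is the gradient of the estimator at $\boldsymbol\beta_0$. This formula omits the sampling error that is present when $\boldsymbol\beta_0$ is known, and the assertions fail as stated.

Take independent pairs, each with exactly one treated unit, following (2) with $X_{i1}=1$, $X_{i2}=0$ and $\beta_0=0$. Let $Y_{i1}(1)=1$ and let all other potential outcomes be zero. Then $\mu(1)=\tau=1/2$. With $\bar A=m^{-1}\sum_iA_{i1}$, both estimators evaluated at $\beta$ equal

$$
\tfrac12\bar A\,(1+e^{-\beta}).
$$

With probability tending to one, $0<\bar A<1$, and the conditional likelihood is maximized at $\hat\beta=\log\{\bar A/(1-\bar A)\}$. Both estimators then equal $1/2$ exactly.

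On the other hand, the delta method gives $B_1=8$. Also $H=\bar A/2$, so $E(H^2B_1)=(1+1/m)/2$, which is bounded and positive. The other hypotheses of those theorems hold as well: the conditional probabilities have derivatives $\pm1/4$ at $\beta_0$, and the estimators at $\beta_0$ are bounded. The standardized error nevertheless tends to zero in probability.

### 4.2 Consistency and Asymptotic Normality

A valid statement follows from Theorem 1 by the standard expansion for two-step estimators (Newey and McFadden, 1994, Section 6). For variance estimation in the logistic case, see also Skinner and D'Arrigo (2011). Write $G_i(\boldsymbol\beta)=\sum_jW_{ij}(\boldsymbol\beta)Y_{ij}$.

**Theorem 3.** *Let Assumptions 1–3 hold, with independent clusters of bounded size and $\sup_{i,j}E|Y_{ij}(a)|^{2+\delta}<\infty$ for some $\delta>0$. Suppose that, on a ball about $\boldsymbol\beta_0$, the weights and their first two derivatives are continuous and bounded by a common constant.*

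*(i) If $\hat{\boldsymbol\beta}\to\boldsymbol\beta_0$ in probability, then $\hat Y_{ICPW}(a)-\mu(a)\to0$ in probability.*

*(ii) Suppose that $\hat{\boldsymbol\beta}-\boldsymbol\beta_0=n^{-1}\sum_i\boldsymbol\psi_i+o_p(n^{-1/2})$, where $\boldsymbol\psi_i$ is a mean-zero function of cluster $i$ and $E\|\boldsymbol\psi_i\|^{2+\delta}$ is uniformly bounded. Put*

$$
\boldsymbol h_n=\frac1n\sum_iE\{\nabla G_i(\boldsymbol\beta_0)\},\qquad
V_n=\frac1n\sum_i\operatorname{var}\{G_i(\boldsymbol\beta_0)+\boldsymbol h_n^T\boldsymbol\psi_i\}.
$$

*If $\liminf V_n>0$, then $\sqrt{n/V_n}\,\{\hat Y_{ICPW}(a)-\mu(a)\}\to N(0,1)$ in distribution.*

*When the conditions on weights and outcomes hold at both levels of a binary treatment, the same statements apply to $\hat\tau_{ICPW}-\tau$, with $G_i$ replaced by its difference between levels 1 and 0.*

Section C of the Supplementary Materials contains the proof.

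*Remark 4.* The condition on the weights holds for (2) when the covariates and cluster sizes are bounded and $0<T_i<n_i$. In the example of Section 4.1, $G_i(0)=2A_{i1}$, $\psi_i=8(A_{i1}-1/2)$ and $h_n=-1/4$. Thus $V_n=0$, in agreement with the degenerate limit found there.

## 5 Discussion

The ICPW estimator rests on two separate facts. Its weights have mean one at every value of the confounder, which gives robustness. They are also free of the confounder when $T_i$ is sufficient, which makes them usable. Separating these facts removes the need to restate the causal assumptions conditionally on $T_i$.

The assignment model must still be correctly specified. Moreover, Theorem 2 shows that the weights recover nothing about a treatment level in clusters where the observed value of $T_i$ rules it out.

## References

An, Z., M. Dagdoug, D. Haziza, and Y. Tillé (2026). Agnostic model-assisted estimation with machine learning for survey data. arXiv:2609.10904.

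Arkhangelsky, D. and G. W. Imbens (2018). The role of the propensity score in fixed effect models. arXiv:1807.02099, version of April 2019. Later titled *Fixed effects and the generalized Mundlak estimator*.

Arkhangelsky, D. and G. W. Imbens (2019). Double-robust identification for causal panel data models. arXiv:1909.09412, version of January 2021.

Ben-Michael, E., A. Feller, and L. Keele (2026). A weighting framework for clusters as confounders in observational studies. arXiv:2602.05041.

Dawid, A. P. (1979). Conditional independence in statistical theory. *Journal of the Royal Statistical Society, Series B* 41, 1–31.

He, Z. (2018). Inverse conditional probability weighting with clustered data in causal inference. arXiv:1808.01647.

Horvitz, D. G. and D. J. Thompson (1952). A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association* 47, 663–685.

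Li, F., A. M. Zaslavsky, and M. B. Landrum (2013). Propensity score weighting with multilevel data. *Statistics in Medicine* 32, 3373–3387.

Newey, W. K. and D. McFadden (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, Volume 4, 2111–2245. Elsevier.

Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Rosenbaum, P. R. (1984). Conditional permutation tests and the propensity score in observational studies. *Journal of the American Statistical Association* 79, 565–574.

Rosenbaum, P. R. (1987). Model-based direct adjustment. *Journal of the American Statistical Association* 82, 387–394.

Rosenbaum, P. R. and D. B. Rubin (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika* 70, 41–55.

Skinner, C. J. and J. D'Arrigo (2011). Inverse probability weighting for clustered nonresponse. *Biometrika* 98, 953–966.

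Tillé, Y. (1998). Estimation in surveys using conditional inclusion probabilities: simple random sampling. *International Statistical Review* 66, 303–322.

Yang, S. (2017). Propensity score weighting for causal inference with clustered data. arXiv:1703.06086.

# Supplementary Materials

## A Proof of Theorem 1

Fix $i$ and $j$. Write $q=q_{ij}$, $r=r_i$ and $D=(\boldsymbol X_i,\boldsymbol U_i,Y_{ij}(a))$.

The event $\{A_{ij}=a,\ T_i=t\}$ is determined by $\boldsymbol A_i$, so by Assumption 2 its probability given $D$ is $q(t)$. On this event, when $q(t)>0$, Assumption 1 gives $W_{ij}Y_{ij}=Y_{ij}(a)\,r(t)/q(t)$, which is a function of $D$. In all other cases the weight is zero. Therefore

$$
E(W_{ij}Y_{ij}\mid D)
=\sum_{t:\,q(t)>0}q(t)\,\frac{r(t)}{q(t)}\,Y_{ij}(a)
=Y_{ij}(a)\sum_{t:\,q(t)>0}r(t). \tag{4}
$$

The same calculation with absolute values has only nonnegative terms and gives $E|W_{ij}Y_{ij}|\le E|Y_{ij}(a)|<\infty$, which justifies (4).

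By Assumption 3, the last sum in (4) is $\sum_t r(t)=1$. Taking expectations and averaging over $i,j$ gives $E\{Y_{ICPW}(a)\}=\mu(a)$. Subtracting level 0 from level 1 gives $E(\tau_{ICPW})=\tau$. ∎

## B Proof of Theorem 2

Equation (4) did not use Assumption 3. Inserting the factor $\mathcal I(T_i\in S)$ restricts its sums to $t\in S$. By Assumption 2,

$$
\sum_{t\in S:\,q(t)>0}r(t)=P(T_i\in S,\ \pi_{ij}>0\mid D).
$$

Multiplying by $Y_{ij}(a)$ and taking expectations proves the first identity. Letting $S$ contain all values and averaging over $i,j$ gives (3).

If every $Y_{ij}(a)$ equals 1, then (3) vanishes only if, for all $i,j$,

$$
0=P(\pi_{ij}=0)=E\Big\{\sum_{t:\,q_{ij}(t)=0}r_i(t)\Big\}.
$$

This is Assumption 3. ∎

## C Proof of Theorem 3

By Assumption 1, $G_i(\boldsymbol\beta)=\sum_jW_{ij}(\boldsymbol\beta)Y_{ij}(a)$. On the given ball, $G_i$ and its first two derivatives are therefore bounded by a constant multiple of $M_i=\sum_j|Y_{ij}(a)|$. The $M_i$ have uniformly bounded moments of order $2+\delta$. Hence $n^{-1}\sum_iM_i=O_p(1)$ and $\boldsymbol h_n$ is bounded.

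Theorem 1 gives $n^{-1}\sum_iE\{G_i(\boldsymbol\beta_0)\}=\mu(a)$. By independence and Chebyshev's inequality,

$$
\frac1n\sum_iG_i(\boldsymbol\beta_0)=\mu(a)+O_p(n^{-1/2}),\qquad
\frac1n\sum_i\nabla G_i(\boldsymbol\beta_0)=\boldsymbol h_n+O_p(n^{-1/2}).
$$

A consistent $\hat{\boldsymbol\beta}$ lies in the ball with probability tending to one. By the mean value theorem, substituting it for $\boldsymbol\beta_0$ changes the first average by $O_p(\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|)$. This proves (i).

Under the hypothesis of (ii), $\hat{\boldsymbol\beta}-\boldsymbol\beta_0=O_p(n^{-1/2})$. The first-order Taylor expansion of $n^{-1}\sum_iG_i(\hat{\boldsymbol\beta})$ about $\boldsymbol\beta_0$ thus has remainder $O_p(n^{-1})$, and

$$
\sqrt n\,\{\hat Y_{ICPW}(a)-\mu(a)\}
=\frac1{\sqrt n}\sum_i\big[G_i(\boldsymbol\beta_0)-E\{G_i(\boldsymbol\beta_0)\}+\boldsymbol h_n^T\boldsymbol\psi_i\big]+o_p(1).
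$$

The summands are independent and centered, have uniformly bounded moments of order $2+\delta$, and have total variance $nV_n$. Their Lyapunov ratio is $O\{m/(nV_n)^{1+\delta/2}\}$, which tends to zero because $m\le n$ and $\liminf V_n>0$. Lyapunov's central limit theorem and Slutsky's theorem give (ii).

The difference of the $G_i$ between levels 1 and 0 obeys the same bounds, with $M_i$ summed over both levels, and its normalized sum has mean $\tau$ at $\boldsymbol\beta_0$. The argument therefore applies to $\hat\tau_{ICPW}$ as well. ∎
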